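\documentclass[journal,final]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

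\title{A Short Proof of Subspace Recovery From Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In networked sensing, the principal subspace of a data stream can be learned from sensors that report one bit each, namely which of two random directions carries more energy. Chi and Fu proved an error bound for a spectral estimator built from such bits. This paper gives a short, self-contained proof of their theorem, for every rank, condition number and flipping probability below $1/2$. Passing to the sum and the difference of the two directions makes each bit the sign of a conditionally linear measurement, and the spectral gap then follows from one use of Jensen's inequality. Concentration follows from a geometric series and one random test vector. The resulting bound is also stronger: for a well-conditioned $n\times n$ covariance matrix of rank $r$, it lowers the sufficient number of bits from the order of $nr^3\log n$ to the order of $nr^2$.
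\end{abstract}

\section{Introduction}
A sensor network that monitors a high-dimensional data stream can rarely afford to forward the data. When the covariance matrix $\bSigma\in\mathbb{C}^{n\times n}$ has low rank $r$, Chi and Fu \cite{chifu} showed that its column space can still be estimated from one bit per sensor. Each sensor compares the energy of the stream along two Gaussian directions. A fusion center combines the outcomes into a {\em surrogate matrix} and computes its leading eigenvectors. The main theorem \cite[Theorem 2]{chifu} bounds the error of this procedure, and its proof has to settle three issues:
\begin{itemize}
\item \textbf{Spectral gap:} The mean of the surrogate matrix must be large on the column space of $\bSigma$. In \cite{chifu} this is reduced by integration to an expectation involving a weighted sum of Laplace variables. That expectation is bounded twice, by a product formula for small $r$ and by a tail integral and Bernstein's inequality for large $r$.
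\item \textbf{Concentration:} The surrogate matrix must be near its mean. This is obtained from a matrix Bernstein inequality for unbounded summands, after computing a matrix variance and bounding an Orlicz norm.
\item \textbf{Perturbation:} Nearby matrices must have nearby principal subspaces. This is quoted from a variant of the Davis--Kahan theorem.
\end{itemize}

\subsection{Contributions of this paper}
We prove the theorem at full strength without these tools. The main simplification is in the spectral gap. If $\ba,\bb$ are the two directions of a sensor, then $\bg=(\ba+\bb)/\sqrt2$ and $\bh=(\ba-\bb)/\sqrt2$ are again independent Gaussian vectors, and
$$\ba^H\bSigma\ba-\bb^H\bSigma\bb=2\re\big((\bSigma\bg)^H\bh\big)$$
is {\em linear} in $\bh$. Averaging over $\bh$ therefore removes the sign function and leaves a formula for all eigenvalues of the mean. One application of Jensen's inequality to this formula replaces both lower bounds of \cite{chifu}.

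For concentration, we note that each term of a quadratic form of the surrogate matrix has an exactly exponential absolute value, whatever the bit is. Its moment generating function is thus bounded by a geometric series. Evaluating the form at one random unit vector transfers the scalar tail bound to the spectral norm, with no matrix concentration inequality and no covering of the sphere. Finally, the mean vanishes off the target subspace, so the perturbation bound can be read from the eigenvector equation.

Besides basic properties of Gaussian and exponential variables, we use only the inequalities of Jensen and Markov and elementary linear algebra. The proof gives explicit constants, removes the factor $\log n$ and one factor $r$ from the sample complexity, and makes its dependence on the condition number quadratic.

\subsection{Related work}
The model, the estimator and the division of the analysis into mean and fluctuation are those of \cite{chifu}, which contains the only proof for general $r$ that we know of. The case $r=1$ is the one-bit phase retrieval problem of Mroueh and Rosasco \cite{mroueh}. To compute the mean in that case, they use the fact that the absolute difference of two energies is exponential; we use it for the fluctuation. Later guarantees for one-bit low-rank recovery \cite{foucart} and for quantized phase retrieval \cite{chenyuan,chenli} concern other measurement models.

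The individual devices in our proof have precedents. Cai and Zhang \cite[proof of Proposition 2.3]{caizhang} take sums and differences of Gaussian vectors to turn unquantized quadratic measurements into bilinear ones. The formula for the mean of a Gaussian vector weighted by the sign of a linear form is the starting point of Plan and Vershynin \cite{plan}. Qiu et al.\ \cite[Lemma 1]{qiu} apply it to bilinear measurements in which the second vector is a random coordinate vector. Our observation is that these two devices together give the spectral gap needed in \cite{chifu} almost without computation.

Estimating an extreme eigenvalue from a random test vector goes back at least to Dixon \cite{dixon}, and averaging over directions also replaces covering in the variational method of \cite{zhivotovskiy}. The order of our concentration bound can alternatively be reached by the standard covering argument \cite{vershynin}. The perturbation step is the argument of Davis and Kahan \cite{daviskahan} in the easy case where the unwanted eigenvalues are zero.

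\subsection{Organization of this paper and notations}
Section~\ref{model} recalls the sampling model. Section~\ref{performance} states two lemmas and deduces the theorem from them, and Section~\ref{conclusion} concludes. The lemmas are proved in the appendices.

Vectors and matrices are set in boldface, and $(\cdot)^H$ is the conjugate transpose. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\F}$ for the Frobenius norm. A $\mathcal{CN}(\boldsymbol{0},\bI)$ vector has independent $\mathcal{N}(0,1/2)$ real and imaginary parts in every entry. In any orthonormal basis, the squared moduli of its coordinates are independent $\mathrm{Exp}(1)$ variables, whose $j$th moment is $j!$.

\section{One-Bit Sampling Model}\label{model}
Fix a covariance matrix
$$\bSigma=\sum_{k=1}^r\lambda_k\bu_k\bu_k^H,\qquad \lambda_1\geq\cdots\geq\lambda_r>0,$$
where $\bU=[\bu_1,\ldots,\bu_r]\in\mathbb{C}^{n\times r}$ has orthonormal columns, and put $\kappa=\lambda_1/\lambda_r$. For $i=1,\ldots,m$, sensor $i$ draws $\ba_i,\bb_i\sim\mathcal{CN}(\boldsymbol{0},\bI)$ and sends
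$$y_i=\sign\big(\ba_i^H\bSigma\ba_i-\bb_i^H\bSigma\bb_i\big)\in\{-1,1\}.$$
Ties have probability zero. The fusion center receives $z_i=\epsilon_iy_i$, where $\epsilon_i=-1$ with probability $p\in[0,1/2)$ and $\epsilon_i=1$ otherwise. All the $\ba_i$, $\bb_i$ and $\epsilon_i$ are independent.

This is exactly the setting of \cite[Theorem 2]{chifu}. As there, the bits measure $\bSigma$ itself. The effect of replacing $\bSigma$ by a sample covariance matrix is a separate question, which we do not treat.

\section{Principal Subspace Estimator and Performance Guarantee}\label{performance}

\subsection{The spectral estimator}
The surrogate matrix of \cite{chifu} is
$$\bJ_m=\frac1m\sum_{i=1}^m z_i\bW_i,\qquad \bW_i=\ba_i\ba_i^H-\bb_i\bb_i^H .$$
The estimate $\widehat{\bU}=[\widehat{\bu}_1,\ldots,\widehat{\bu}_r]$ consists of orthonormal eigenvectors of $\bJ_m$ for its $r$ largest eigenvalues $\widehat{\lambda}_1\geq\cdots\geq\widehat{\lambda}_r$. We write $\bJ=\EE[\bJ_m]$ and $\bE=\bJ_m-\bJ$.

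\subsection{Sample complexity of the spectral estimator}
The first lemma describes the mean. It is proved in Appendix~\ref{proof_mean}.

\begin{lemma}\label{mean}
We have $\bJ=\sum_{k=1}^r\mu_k\bu_k\bu_k^H$, where every $\mu_k$ is at least
$$\gamma:=(1-2p)\sqrt{\frac{2}{\pi}}\,\frac{\lambda_r}{\|\bSigma\|_{\F}} .$$
\end{lemma}

The second lemma controls the fluctuation. It is proved in Appendix~\ref{proof_fluctuation}.

\begin{lemma}\label{fluctuation}
For $0<s\leq 1/2$,
$$\PP\big[\|\bE\|>8s\big]\leq 4^ne^{-2ms^2}.$$
\end{lemma}

We can now prove the main result. Its second bound is \cite[Theorem 2]{chifu}, with an explicit constant.

\begin{theorem}\label{main}
Let $0<\delta<1$. With probability at least $1-\delta$, some $r\times r$ unitary matrix $\bQ$ satisfies
\begin{align}
&\big\|\widehat{\bU}-\bU\bQ\big\|_{\F}
\leq\frac{16}{\gamma}\sqrt{\frac{r}{m}\log\frac{4^n}{\delta}}\label{strong}\\
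&\quad\leq\frac{\min\{(1+\kappa)^{r-1},\,9re^{\kappa}\}}{1-2p}
\sqrt{\frac{c_1nr}{m}\log\frac{2n}{\delta}},\label{original}
\end{align}
where $c_1=256\pi$.
\end{theorem}

\begin{proof}
Let $\bP=\bI-\bU\bU^H$ and $d_k=\|\bP\widehat{\bu}_k\|\leq1$ for $k\leq r$. By Lemma~\ref{mean}, $\bP\bJ=\boldsymbol{0}$, so applying $\bP$ to the eigenvector equation gives
$$\widehat{\lambda}_k\bP\widehat{\bu}_k=\bP\bE\widehat{\bu}_k .$$
Lemma~\ref{mean} and the min-max principle also give $\widehat{\lambda}_k\geq\gamma-\|\bE\|$. Hence $(\gamma-\|\bE\|)d_k\leq\|\bE\|$, and so $\gamma d_k\leq2\|\bE\|$.

Put $s=\sqrt{\log(4^n/\delta)/(2m)}$. With probability at least $1-\delta$, all $d_k$ are at most $16s/\gamma$. This follows from Lemma~\ref{fluctuation} if $s\leq1/2$, and from $\gamma\leq1$ otherwise. Take the polar decomposition $\bU^H\widehat{\bU}=\bQ\bS$, with $\bQ$ unitary and $\bS$ Hermitian with eigenvalues in $[0,1]$. Then
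\begin{align*}
\big\|\widehat{\bU}-\bU\bQ\big\|_{\F}^2&=2\Tr(\bI-\bS)\\
&\leq2\Tr(\bI-\bS^2)=2\sum_{k=1}^rd_k^2,
\end{align*}
which proves \eqref{strong}. Inequality \eqref{original} follows because $4^n/\delta\leq(2n/\delta)^{2n}$ and
\begin{equation*}
\frac{\|\bSigma\|_{\F}}{\lambda_r}\leq1+(r-1)\kappa\leq\min\{(1+\kappa)^{r-1},9re^{\kappa}\}.\qedhere
\end{equation*}
\end{proof}

Since $\|\bSigma\|_{\F}\leq\kappa\sqrt r\,\lambda_r$, the bound \eqref{strong} is at most $\eta$ once $m$ exceeds an absolute constant times
$$\frac{\kappa^2r^2\,\big(n+\log(1/\delta)\big)}{(1-2p)^2\eta^2}.$$

\textbf{Remark:} Lemma~\ref{mean} has the right order in $r$. When $\lambda_1=\cdots=\lambda_r=1$, the $\mu_k$ are equal by symmetry, and averaging the exact formula \eqref{eigenvalue} below over $k$ gives
$$\mu_k=\frac{2(1-2p)}{\sqrt{\pi}\,r}\,\EE\|\bSigma\bg\|\leq\frac{2(1-2p)}{\sqrt{\pi r}}=\sqrt2\,\gamma .$$
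The gap is then of order $r^{-1/2}$, whereas the lower bound in \cite[Lemma 1]{chifu} is of order $r^{-1}$.

\section{Conclusions}\label{conclusion}
A comparison of two Gaussian energies is a one-bit linear measurement of the random vector $\bSigma\bg$. Together with a scalar tail bound and one random test vector, this observation proves the subspace recovery theorem of Chi and Fu and sharpens its rate. We have not determined whether the resulting order $nr^2$ is necessary.

\appendices

\section{Proof of Lemma~\ref{mean}}\label{proof_mean}
\begin{proof}
Omit the index $i$. By unitary invariance we may take $\bSigma=\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$, with $\lambda_k=0$ for $k>r$. The vectors $\bg=(\ba+\bb)/\sqrt2$ and $\bh=(\ba-\bb)/\sqrt2$ are independent $\mathcal{CN}(\boldsymbol{0},\bI)$. With $\bq=\bSigma\bg/\|\bSigma\bg\|$, which is defined almost surely, and $\xi=\re(\bq^H\bh)$, we have
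$$\bW=\bh\bg^H+\bg\bh^H,\qquad y=\sign(\xi).$$

Condition on $\bg$ and view $\bh$ as an isotropic Gaussian vector in $\mathbb{R}^{2n}$. Its coordinate along $\bq$ is $\xi\sim\mathcal{N}(0,1/2)$, and the remainder $\bh-\xi\bq$ is centered and independent of $\xi$. Thus $\EE[y\bh\mid\bg]=\EE[|\xi|]\,\bq=\bq/\sqrt\pi$. Since $\EE[\epsilon]=1-2p$,
$$\bJ=\frac{1-2p}{\sqrt\pi}\,\EE\big[\bq\bg^H+\bg\bq^H\big].$$

The $(k,l)$ entry of $\bq\bg^H$ is $\lambda_kg_k\overline{g_l}/\|\bSigma\bg\|$. It vanishes if $k>r$, and it is odd in $g_k$ if $k\neq l$. So $\bJ=\mathrm{diag}(\mu_1,\ldots,\mu_r,0,\ldots,0)$, where
\begin{equation}\label{eigenvalue}
\mu_k=\frac{2(1-2p)\lambda_k}{\sqrt\pi}\,\EE\left[\frac{|g_k|^2}{\|\bSigma\bg\|}\right].
\end{equation}
The weight $|g_k|^2$ has mean one, so it defines a probability measure. Jensen's inequality for $x\mapsto x^{-1/2}$ under this measure gives
$$\EE\left[\frac{|g_k|^2}{\|\bSigma\bg\|}\right]
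\geq\frac{1}{\sqrt{\EE\big[|g_k|^2\|\bSigma\bg\|^2\big]}}
=\frac{1}{\sqrt{\|\bSigma\|_{\F}^2+\lambda_k^2}},$$
where we used $\EE|g_k|^4=2$. As $\lambda_r\leq\lambda_k\leq\|\bSigma\|_{\F}$, we obtain $\mu_k\geq\gamma$.
\end{proof}

\section{Proof of Lemma~\ref{fluctuation}}\label{proof_fluctuation}
\begin{proof}
For a fixed unit vector $\bw$, we have $\bw^H\bE\bw=\frac1m\sum_{i}(X_i-\EE X_i)$, where the variables
$$X_i=z_i\big(|\ba_i^H\bw|^2-|\bb_i^H\bw|^2\big)$$
are independent. Since $|z_i|=1$, the variable $|X_i|$ is the distance between two independent $\mathrm{Exp}(1)$ variables, which is again $\mathrm{Exp}(1)$ by lack of memory. So $\EE|X_i|^j=j!$, and for $0<s\leq1/2$,
$$\EE e^{\pm sX_i}\leq1\pm s\,\EE X_i+\sum_{j\geq2}s^j\leq e^{\pm s\,\EE X_i+2s^2}.$$
Therefore $\EE\exp(\pm sm\,\bw^H\bE\bw)\leq e^{2ms^2}$, and Markov's inequality yields
\begin{equation}\label{scalar}
\PP\big[|\bw^H\bE\bw|>4s\big]\leq2e^{-2ms^2}.
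\end{equation}

Now let $\bw=\bzeta/\|\bzeta\|$, where $\bzeta\sim\mathcal{CN}(\boldsymbol{0},\bI)$ is independent of $\bE$. Conditioning on $\bzeta$ shows that \eqref{scalar} still holds. Condition instead on $\bE$, and choose an orthonormal eigenbasis of $\bE$ whose first eigenvalue has modulus $\|\bE\|$. The squared moduli $\chi_1,\ldots,\chi_n$ of the coordinates of $\bzeta$ in this basis are independent $\mathrm{Exp}(1)$. With $R=\chi_2+\cdots+\chi_n$,
$$|\bw^H\bE\bw|\geq\|\bE\|\,\frac{\chi_1-R}{\chi_1+R}.$$
The right side is at least $\|\bE\|/2$ when $\chi_1\geq3R$, which has conditional probability $\EE e^{-3R}=4^{1-n}$. Hence
$$4^{1-n}\,\PP\big[\|\bE\|>8s\big]\leq\PP\big[|\bw^H\bE\bw|>4s\big],$$
and the lemma follows from \eqref{scalar}.
\end{proof}

\begin{thebibliography}{12}

\bibitem{chifu}
Y.~Chi and H.~Fu, ``Subspace learning from bits,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~17, 2017, arXiv:1407.6288.

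\bibitem{mroueh}
Y.~Mroueh and L.~Rosasco, ``Quantization and greed are good: One bit phase retrieval, robustness and greedy refinements,'' arXiv:1312.1830, 2013.

\bibitem{foucart}
S.~Foucart and R.~G. Lynch, ``Recovering low-rank matrices from binary measurements,'' \emph{Inverse Probl. Imaging}, vol.~13, 2019.

\bibitem{chenyuan}
J.~Chen and M.~Yuan, ``One-bit phase retrieval: Optimal rates and efficient algorithms,'' arXiv:2405.04733, 2024.

\bibitem{chenli}
J.~Chen, H.~Li, A.~Liu, and K.~Wei, ``Direction recovery from maximum-intensity indices of random projections,'' arXiv:2612.10821, 2026.

\bibitem{caizhang}
T.~T. Cai and A.~Zhang, ``ROP: Matrix recovery via rank-one projections,'' \emph{Ann. Statist.}, vol.~43, no.~1, pp. 102--138, 2015.

\bibitem{plan}
Y.~Plan and R.~Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~1, pp. 482--494, 2013.

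\bibitem{qiu}
S.~Qiu, T.~Luo, J.~Ye, and M.~Lin, ``Nonconvex one-bit single-label multi-label learning,'' arXiv:1703.06104, 2017.

\bibitem{dixon}
J.~D. Dixon, ``Estimating extremal eigenvalues and condition numbers of matrices,'' \emph{SIAM J. Numer. Anal.}, vol.~20, no.~4, pp. 812--814, 1983.

\bibitem{zhivotovskiy}
N.~Zhivotovskiy, ``Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle,'' \emph{Electron. J. Probab.}, vol.~29, 2024.

\bibitem{vershynin}
R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge Univ. Press, 2012, pp. 210--268.

\bibitem{daviskahan}
C.~Davis and W.~M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol.~7, no.~1, pp. 1--46, 1970.

\end{thebibliography}

\end{document}
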